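# A short proof of the characterization of weak convergence of weighted multivariate empirical processes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

CHIBISOV [2] and O'REILLY [10] determined the weight functions under which the uniform empirical process on the unit interval converges weakly. Another proof, by weighted approximation, is due to CSÖRGŐ, CSÖRGŐ, HORVÁTH and MASON [3]. The multivariate problem was solved, for quadrants and for rectangles, by EINMAHL, RUYMGAART and WELLNER [6]; see also EINMAHL [5]. ALEXANDER [1] obtained the result for quadrants from his central limit theorem for Vapnik–Chervonenkis classes, and GINÉ and KOLTCHINSKII [8] approached weighted limit theorems through Talagrand's inequality. Recently DEDECKER, KROLL, MERLEVÈDE and WENDLER [4] gave sufficient conditions for strongly mixing data, under a stronger integrability assumption on the weight.

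This note gives a short proof of the characterizations in [6], for uniformly distributed observations in any dimension and under the same hypotheses. The proof in [6] takes an exponential inequality from RUYMGAART and WELLNER [12], the one-dimensional case from [10], and upper class theorems from OREY and PRUITT [11]. It regularizes the weight, cuts the index set at several points depending on the sample size, and uses a special partition in dimension $2d$ for rectangles. For necessity in the case of rectangles it refers to a preliminary version of [3].

We need none of these ingredients. Sufficiency follows by summing one inequality, proved below, over dyadic scales. That inequality keeps the expected number of observations as a factor in its non-Gaussian term, so for quadrants the sum can run over all scales at once. Necessity follows from three evident properties of the empirical process: it jumps at each observation, it is a multiple of Lebesgue measure where there are no observations, and it comes from non-negative counts. The Chibisov–O'Reilly theorem is proved along the way.

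Several devices are borrowed. Dyadic blocking, passing to complements of large rectangles, and using the observation with the smallest product of coordinates all occur in [6]. Symmetrization is combined with Lévy's inequality, for $d=1$, in [8] (Example 2.7). Applying a maximal inequality one coordinate at a time is classical; cf. WICHURA [14]. Bounds with a Gaussian term and a term for large summands go back to FUK and NAGAEV [7]. Comparing empirical and Gaussian increments at the scale $(\log n)/n$ is the idea behind the necessity proof in [3], and behind lower bounds in strong approximation; cf. KOMLÓS, MAJOR and TUSNÁDY [9].

We turn to the notation. Fix $d\in\mathbf N$ and put $I=(0,1]^d$. Let $\mathscr R$ be the class of non-empty rectangles $\prod_j(s_j,t_j]\subset I$, and $\mathscr R_0$ the subclass of quadrants $(0,t]=\prod_j(0,t_j]$. We write $|R|$ for the volume of $R$, and $|t|=t_1\cdots t_d$. For each $n$ let $X_1,\dots,X_n$ be independent and uniform on $I$ (the sample may change with $n$), and set

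$$N_n\{R\}=\#\{i\le n: X_i\in R\},\qquad U_n\{R\}=n^{-1/2}\big(N_n\{R\}-n|R|\big).\tag{1.1}$$

Let $U\{R\}=W\{R\}-|R|\,W\{I\}$, where $W\{R\}$ is the increment over $R$ of a continuous Brownian sheet. The difference $D_n=U_n-U$ is finitely additive, and $D_n\{I\}=0$. For a set function $\Lambda$, a rectangle $B$ and a finite family $\mathscr B$ of rectangles, put

$$\|\Lambda\|_B=\sup_{R\in\mathscr R,\ R\subset B}|\Lambda\{R\}|,\qquad \|\Lambda\|_{\mathscr B}=\max_{B\in\mathscr B}\|\Lambda\|_B .$$

As in [6], the processes are realized on one (complete) probability space in such a way that the unweighted convergence

$$\|D_n\|_I\to_p0\tag{1.2}$$

holds. The Skorokhod construction provides this. *We assume (1.2) throughout*, and use nothing else about the joint law of $U_n$ and $U$. Limits refer to $n\to\infty$ unless otherwise indicated, and $0/0=0$.

Let $\mathscr Q^*$ consist of the continuous non-decreasing functions $q\colon[0,1]\to[0,\infty)$ that are positive on $(0,1]$, and define

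$$\mathscr Q_0=\Big\{q\in\mathscr Q^*:\int_0^1\sigma^{-1}e^{-\lambda q^2(\sigma)/\sigma}\,d\sigma<\infty\ \text{ for all }\lambda>0\Big\},\tag{1.3}$$

$$\mathscr Q_l=\Big\{q\in\mathscr Q^*: \frac{q^2(\sigma)}{\sigma(\log1/\sigma)^l}\to\infty\ \text{ as }\sigma\downarrow0\Big\},\qquad l\in\mathbf N.\tag{1.4}$$

We abbreviate $q_k=q(2^{-k})$. On $[2^{-k-1},2^{-k}]$ the function $q^2(\sigma)/\sigma$ lies between $2^kq_{k+1}^2$ and $2^{k+1}q_k^2$. Hence, for $q\in\mathscr Q^*$,

$$q\in\mathscr Q_0\iff\sum_{k\ge1}\exp(-\lambda2^kq_k^2)<\infty\ \text{ for all }\lambda>0.\tag{1.5}$$

The question is for which $q,\tilde q\in\mathscr Q^*$ we have

$$\sup_{R\in\mathscr C}\frac{|U_n\{R\}-U\{R\}|}{q(|R|)\,\tilde q(1-|R|)}\to_p0.\tag{1.6}$$

For $\mathscr C=\mathscr R_0$ the answer is $q\in\mathscr Q_{d-1}$ and $\tilde q\in\mathscr Q_0$ (Section 2). For the rectangles of volume at least $\gamma(\log n)/n$, with $\gamma>0$ fixed, it is $q\in\mathscr Q_1$ and $\tilde q\in\mathscr Q_0$ (Section 3).

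We end this section with the basic inequality. Its proof uses two textbook facts, for which see VAN DER VAART and WELLNER [13] (Lemma 2.3.1 and Proposition A.1.2). Let $r_1,r_2,\dots$ be independent symmetric signs, independent of the sample, and put $Z\{R\}=\sum_{i\le n}r_i1_R(X_i)$. The *symmetrization inequality* says that, for $B\in\mathscr R$ and convex non-decreasing $\Phi$,

$$E\,\Phi\big(n^{1/2}\|U_n\|_B\big)\le E\,\Phi\big(2\|Z\|_B\big).\tag{1.7}$$

(By right-continuity these suprema may be taken over a countable class.) *Lévy's inequality* says that, for fixed vectors $w_1,\dots,w_N$ in a normed space and $S_m=\sum_{i\le m}r_iw_i$,

$$P\big(\max_{m\le N}\|S_m\|>u\big)\le2P(\|S_N\|>u),\qquad u\ge0.\tag{1.8}$$

**Theorem 1.1** (basic inequality). *There are $c,C>0$, depending only on $d$, such that for all $n$, $B\in\mathscr R$, $\sigma\ge|B|$ and $y>0$,*

$$P(\|U_n\|_B>y)\le Ce^{-cy^2/\sigma}+Cn\sigma\,e^{-cy\sqrt n}.\tag{1.9}$$

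*The same bound holds for $D_n$. For $U$ it holds without the second term.*

**Proof.** Put $\mu=n\sigma$, $x=y\sqrt n$, $N=N_n\{B\}$ and $M=n^{1/2}\|U_n\|_B$.

Suppose first that $x>2\mu$. Since $M\le\max(N,\mu)$, the event $M>x$ forces $N>x$, and in particular $N\ge1$. As $N$ is binomial,

$$P(M>x)\le2^{-x}E(N2^N)=2^{1-x}n|B|(1+|B|)^{n-1}\le2^{1-x}\mu e^{\mu}\le2\mu e^{-(\log2-1/2)x}.$$

This gives the second term of (1.9).

Now let $x\le2\mu$. For $0\le j\le d$ let $\mathscr A_j$ consist of the rectangles $R\subset B$ whose last $d-j$ sides are those of $B$, and put $Z_j=\sup_{R\in\mathscr A_j}|Z\{R\}|$. Thus $Z_0=|Z\{B\}|$ and $Z_d=\|Z\|_B$.

Fix $j\ge1$, condition on the sample, and number the $N$ observations in $B$ in increasing order of their $j$-th coordinates. Take $w_i=(1_R(X_i))_{R\in\mathscr A_{j-1}}$, with the supremum norm. Then $Z_{j-1}=\|S_N\|$. For $R\in\mathscr A_j$, the number $Z\{R\}$ is a coordinate of some difference $S_m-S_{m'}$, so $Z_j\le2\max_m\|S_m\|$. By (1.8), $P(Z_j>2u)\le2P(Z_{j-1}>u)$, and $d$ such steps give

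$$P(\|Z\|_B>2^du)\le2^dP(|Z\{B\}|>u),\qquad u\ge0.$$

Let $a=2^{d+1}$ and $0<\theta\le1$. From (1.7), the last display and $\cosh\theta-1\le\theta^2$ we get

$$Ee^{\theta M/a}\le Ee^{\theta2^{-d}\|Z\|_B}\le2^dEe^{\theta|Z\{B\}|}\le a\big(1+|B|(\cosh\theta-1)\big)^n\le ae^{\mu\theta^2}.$$

Markov's inequality with $\theta=x/(2a\mu)\le1$ yields $P(M>x)\le a\exp(-y^2/(4a^2\sigma))$. This proves (1.9).

By (1.2), $P(\|U\|_B>y)\le\liminf_nP(\|U_n\|_B>y)\le Ce^{-cy^2/\sigma}$. Adding the bounds for $U_n$ and $U$ at $y/2$, and adjusting $c$ and $C$, gives the bound for $D_n$. ∎

## 2. Weights for quadrants

We say that a number $\sigma\in(0,1]$ has *level* $k\in\mathbf N$ if $2^{-k}<\sigma\le2^{1-k}$. In that case $q(\sigma)\ge q_k$. Each sufficiency proof will enclose the sets whose volume has level $k$ in a few rectangles with volume of order $2^{-k}$, and then use the following bound.

**Inequality 2.1.** *Let $q\in\mathscr Q^*$ and $b,\varepsilon>0$. For each $k\in\mathbf N$ let $\mathscr B_k$ be a family of at most $m_k$ rectangles, each of volume at most $b2^{-k}$. There are $\lambda,C_1>0$, depending only on $d,b,\varepsilon$, such that for all $n$ and all $J\subset\mathbf N$,*

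$$P\Big(\sup_{k\in J}\frac{\|D_n\|_{\mathscr B_k}}{q_k}>\varepsilon\Big)\le C_1\sum_{k\in J}m_ke^{-\lambda2^kq_k^2}+C_1\sum_{k\in J}m_k\,n2^{-k}e^{-\lambda q_k\sqrt n}.\tag{2.1}$$

*With $U$ in place of $D_n$, the second sum may be omitted.*

**Proof.** Apply Theorem 1.1 with $\sigma=b2^{-k}$ and $y=\varepsilon q_k$ to each $B\in\mathscr B_k$, and add. ∎

**Lemma 2.1.** *Let $l\ge0$ be an integer and $q\in\mathscr Q_l$. If $\mathscr B_k$ consists of at most $bk^l$ rectangles of volume at most $b2^{-k}$, with $b$ fixed, then*

$$\sup_{k\ge1}\|D_n\|_{\mathscr B_k}/q_k\to_p0.$$

**Proof.** Any finite number of levels is taken care of by (1.2). It therefore suffices to show that both sums in (2.1), taken over $k>K$ with $m_k=k^l$, tend to $0$ as $K\to\infty$, uniformly in $n$.

The first sum is the tail of a convergent series. For $l=0$ this is (1.5), and for $l\ge1$ it follows from $2^kq_k^2/k\to\infty$.

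For the second sum put $v_k=k^l2^{-k}$ and $A_K=\inf_{k>K}q_k/\sqrt{v_k}$. By (1.4) or (1.5), $A_K\to\infty$. With $u_k=\lambda A_K\sqrt{nv_k}$ we have

$$\sum_{k>K}nv_ke^{-\lambda q_k\sqrt n}\le(\lambda A_K)^{-2}\sum_{k>K}u_k^2e^{-u_k}\le6(\lambda A_K)^{-2}\sum_{k>K}\min(u_k,1/u_k).\tag{2.2}$$

Once $K$ is large, $u_{k+1}\le\frac34u_k$ for all $k>K$ and all $n$. The last sum is then dominated by two geometric series, one for $u_k\le1$ and one for $u_k>1$, and is at most $8$. ∎

The next lemma accounts for the necessity of the integral condition.

**Lemma 2.2.** *Let $q\in\mathscr Q^*$, and let $T_1\supset T_2\supset\cdots$ be rectangles with $|T_k|=2^{-k}$. If $\Delta_n=\sup_k|D_n\{T_k\}|/q_k\to_p0$, then $q\in\mathscr Q_0$.*

**Proof.** The Haar functions $2^{k/2}(1_{T_k}-2\cdot1_{T_{k+1}})$ are orthonormal and have integral $0$. Hence the variables

$$\xi_k=2^{k/2}\big(U\{T_k\}-2U\{T_{k+1}\}\big)$$

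are independent and standard normal. Fix $n$. Almost surely, for all large $k$ the set $T_k$ contains no observation, and then $U_n\{T_k\}-2U_n\{T_{k+1}\}=0$. Consequently

$$\limsup_{k\to\infty}\frac{|\xi_k|}{2^{k/2}q_k}=\limsup_{k\to\infty}\frac{|D_n\{T_k\}-2D_n\{T_{k+1}\}|}{q_k}\le3\Delta_n\quad\text{a.s.}\tag{2.3}$$

The left side does not depend on $n$, so it vanishes almost surely. By the second Borel–Cantelli lemma, $\sum_kP(|\xi_k|>\varepsilon2^{k/2}q_k)<\infty$ for every $\varepsilon>0$. Since $P(|\xi_k|>u)\ge\frac14e^{-u^2}$ for $u\ge0$, the criterion (1.5) is met. ∎

**Theorem 2.1.** *Let $d\in\mathbf N$ and $q\in\mathscr Q^*$. Then*

$$\Delta_n=\sup_{R\in\mathscr R_0}|D_n\{R\}|/q(|R|)\to_p0\tag{2.4}$$

*if and only if $q\in\mathscr Q_{d-1}$.*

**Proof.** ($\Leftarrow$) Let $R$ be a quadrant whose volume has level $k$. Round each side up to a power of $2$. This encloses $R$ in a quadrant $\prod_j(0,2^{-k_j}]$, with integers $k_j\ge0$, of volume less than $2^d|R|$. Therefore

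$$k-d\le k_1+\dots+k_d\le k-1.$$

Let $\mathscr B_k$ be the family of all such dyadic quadrants. It has at most $dk^{d-1}$ members, each of volume at most $2^{d-k}$. Since $\Delta_n\le\sup_k\|D_n\|_{\mathscr B_k}/q_k$, Lemma 2.1 with $l=d-1$ gives (2.4).

($\Rightarrow$) For $d=1$ apply Lemma 2.2 to $T_k=(0,2^{-k}]$.

Let $d\ge2$, and compare the quadrants $(0,X_i]$ and $(0,\rho X_i]$ as $\rho\uparrow1$. The process $U_n$ jumps by at least $n^{-1/2}$, whereas $U$ is continuous. On both quadrants $|D_n|$ is at most $\Delta_nq(|X_i|)$. Hence

$$1\le2\Delta_n\sqrt n\,q(|X_i|),\qquad i=1,\dots,n.\tag{2.5}$$

Put $v(\sigma)=\sigma(\log1/\sigma)^{d-1}$ for $0<\sigma<1$. As $-\log|X_i|$ is a sum of $d$ independent standard exponential variables, $P(|X_i|\le\sigma)\ge v(\sigma)/(d-1)!$. Choose $n=n(\sigma)=\lceil1/v(\sigma)\rceil$. Then (2.5) gives

$$P\big(2\Delta_n\sqrt n\,q(\sigma)\ge1\big)\ge P\big(\min_i|X_i|\le\sigma\big)\ge1-e^{-1/(d-1)!}.$$

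As $\sigma\downarrow0$ we have $n\to\infty$ and $\Delta_n\to_p0$, so $\sqrt n\,q(\sigma)\to\infty$. Because $n\sim1/v(\sigma)$, this says that $q\in\mathscr Q_{d-1}$. ∎

For volumes near $1$, quadrants and rectangles can be treated together. The choices $\mathscr C=\mathscr R_0$ and $\mathscr C=\mathscr R$ below give Theorems 2.2 and 3.2 of [6].

**Theorem 2.2.** *Let $d\in\mathbf N$ and $\tilde q\in\mathscr Q^*$, and let $\mathscr C\subset\mathscr R$ contain all quadrants of volume at least $1/2$. Then*

$$\sup_{R\in\mathscr C}|D_n\{R\}|/\tilde q(1-|R|)\to_p0\tag{2.6}$$

*if and only if $\tilde q\in\mathscr Q_0$.*

**Proof.** ($\Leftarrow$) Let $\mathscr B_k$ consist of the boundary slabs $\{t\in I:t_j\le2^{1-k}\}$ and $\{t\in I:t_j>1-2^{1-k}\}$, $1\le j\le d$. Suppose that $1-|R|$ has level $k$. Then every side of $R$ has length at least $1-2^{1-k}$.

Sort the points of $I\setminus R$ by the first coordinate that misses the corresponding side of $R$, and by whether it lies below or above that side. This splits $I\setminus R$ into at most $2d$ disjoint rectangles, each inside a member of $\mathscr B_k$. Since $D_n\{I\}=0$,

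$$|D_n\{R\}|/\tilde q(1-|R|)\le2d\,\|D_n\|_{\mathscr B_k}/\tilde q_k.$$

Now use Lemma 2.1 with $l=0$.

($\Rightarrow$) Let $T_k=(1-2^{-k},1]\times(0,1]^{d-1}$. Then $I\setminus T_k$ is a quadrant of volume $1-2^{-k}\ge1/2$, and $D_n\{T_k\}=-D_n\{I\setminus T_k\}$. So Lemma 2.2 applies to $\tilde q$. ∎

For $q,\tilde q\in\mathscr Q^*$, the function $\max(q(\sigma),\tilde q(1-\sigma))$ is bounded away from $0$ and $\infty$ on $[0,1]$. The product $q(\sigma)\tilde q(1-\sigma)$ is therefore comparable to $\min(q(\sigma),\tilde q(1-\sigma))$. It follows that (1.6) holds, for a fixed class or one depending on $n$, exactly when it holds with each of the two factors alone. Theorems 2.1 and 2.2 thus give

**Corollary 2.1.** *Let $d\in\mathbf N$ and $q,\tilde q\in\mathscr Q^*$. Then (1.6) holds for $\mathscr C=\mathscr R_0$ if and only if $q\in\mathscr Q_{d-1}$ and $\tilde q\in\mathscr Q_0$.*

## 3. Weights for rectangles

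An observation lies in rectangles of arbitrarily small volume, so a lower bound on the volume is needed when $q(0)=0$. Following [6], we fix $\gamma\in(0,\infty)$ and use the bound $\beta_n=\gamma(\log n)/n$. We consider only $n$ so large that $2/n\le\beta_n\le1/2$.

**Theorem 3.1.** *Let $d\in\mathbf N$, $\gamma\in(0,\infty)$ and $q\in\mathscr Q^*$. Then*

$$\Delta_n=\sup_{R\in\mathscr R,\ |R|\ge\beta_n}|D_n\{R\}|/q(|R|)\to_p0\tag{3.1}$$

*if and only if $q\in\mathscr Q_1$.*

**Proof.** ($\Leftarrow$) Let $\mathscr B_k$ consist of the rectangles with vertices in $2^{-k}\mathbf Z^d$ and volume at most $(2d+2)2^{-k}$. There are at most $4^{dk}$ of them. Moving one face of a rectangle outwards to this grid adds at most $2^{-k}$ to the volume. Hence every $R$ whose volume has level $k$ lies in a member of $\mathscr B_k$.

Only levels with $2^{-k}\ge\beta_n/2$ occur in (3.1), and any fixed number of them is taken care of by (1.2). Apply Inequality 2.1 with $m_k=4^{dk}$ and $J=\{k>K:2^{-k}\ge\beta_n/2\}$. The first sum is at most

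$$\sum_{k>K}4^{dk}\exp(-\lambda2^kq_k^2),\tag{3.2}$$

which tends to $0$ as $K\to\infty$, because $2^kq_k^2/k\to\infty$. For $k\in J$ we have $2^k\le n$ and $q_k\ge q(\beta_n/2)$, so the second sum is at most

$$n^{2d+1}\exp\big(-\lambda\sqrt n\,q(\beta_n/2)\big).$$

This tends to $0$ as $n\to\infty$, because $q\in\mathscr Q_1$ implies $\sqrt n\,q(\beta_n/2)/\log n\to\infty$.

($\Rightarrow$) Put $h=(\log n)/n$, $\tau_n=(1+\gamma)h$ and $m=\lfloor1/(2h)\rfloor$. Write $T(s,t)=(sh,th]\times(0,1]^{d-1}$, and consider the disjoint slabs

$$T_i=T(i-1,i)=T(i-1,i+\gamma)\setminus T(i,i+\gamma),\qquad i=1,\dots,m.$$

For large $n$ the two slabs on the right lie in $I$. Their volumes are $\tau_n$ and $\beta_n$, so

$$\max_iD_n\{T_i\}\le2\Delta_n\,q(\tau_n).\tag{3.3}$$

Since counts are non-negative, $U_n\{T_i\}\ge-\sqrt n\,h=-(\log n)/\sqrt n$ for every $i$. The Gaussian process goes lower. Indeed, $U\{T_i\}=W\{T_i\}-hW\{I\}$, where the $W\{T_i\}$ are independent $N(0,h)$ variables. The minimum of $m$ independent standard normal variables is $-(1+o_p(1))\sqrt{2\log m}$, and $\log m\sim\log n$. Hence

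$$\min_iU\{T_i\}=-\big(\sqrt2+o_p(1)\big)(\log n)/\sqrt n.$$

Together with (3.3) this yields

$$2\Delta_n\,q(\tau_n)\ge\big(\sqrt2-1+o_p(1)\big)(\log n)/\sqrt n.\tag{3.4}$$

As $\Delta_n\to_p0$, we conclude that $\sqrt n\,q(\tau_n)/\log n\to\infty$. Finally, for $\tau_n\le\sigma\le\tau_{n-1}$ we have $q(\sigma)\ge q(\tau_n)$ and, uniformly in such $\sigma$, $\sigma\log(1/\sigma)\sim(1+\gamma)(\log n)^2/n$. Thus $q\in\mathscr Q_1$. ∎

Let $U_{n,\gamma}\{R\}$ equal $U_n\{R\}$ if $|R|\ge\beta_n$, and $0$ otherwise. Our last statement is Corollary 3.2 of [6]; taking $\tilde q\equiv1$ gives Corollary 3.1 of that paper.

**Corollary 3.1.** *Let $d\in\mathbf N$, $\gamma\in(0,\infty)$ and $q,\tilde q\in\mathscr Q^*$. Each of the following statements implies the other two:*

$$\sup_{R\in\mathscr R,\ |R|\ge\beta_n}\frac{|U_n\{R\}-U\{R\}|}{q(|R|)\,\tilde q(1-|R|)}\to_p0,\tag{3.5}$$

$$\sup_{R\in\mathscr R}\frac{|U_{n,\gamma}\{R\}-U\{R\}|}{q(|R|)\,\tilde q(1-|R|)}\to_p0,\tag{3.6}$$

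$$q\in\mathscr Q_1\quad\text{and}\quad\tilde q\in\mathscr Q_0.\tag{3.7}$$

**Proof.** The class in (3.5) lies between $\{R\in\mathscr R:|R|\ge1/2\}$ and $\mathscr R$, and Theorem 2.2 applies to both of these. Together with Theorem 3.1 and the remark before Corollary 2.1, this shows that (3.5) and (3.7) are equivalent. Clearly (3.6) implies (3.5).

To obtain (3.6) from (3.5) and (3.7), it remains to show that $\sup_{|R|<\beta_n}|U\{R\}|/q(|R|)\to_p0$, since $\tilde q(1-|R|)\ge\tilde q(1/2)$ for these rectangles. Apply Inequality 2.1 to $U$, with the families $\mathscr B_k$ from the proof of Theorem 3.1. It bounds

$$P\Big(\sup_{|R|\le2^{-K}}|U\{R\}|/q(|R|)>\varepsilon\Big)$$

by $C_1$ times the sum (3.2), which tends to $0$ as $K\to\infty$. ∎
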